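\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\NRD}{\operatorname{NRD}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Bool}{\{0,1\}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Superquadratic Non-Redundancy of an Exceptional\\ Symmetric Boolean CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-redundancy $\NRD_n(R)$ is the largest number of $R$-constraints on $n$ variables such that none is implied by the others. Sharma and Velusamy determined its growth for all symmetric Boolean predicates of arity at most $5$, with two exceptions. For these, reductions from OR give $\Omega(n^2)$ and capturing polynomials give $O(n^3)$.

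We prove that neither bound is tight for the exceptional predicate with weight set $\{0,2,3\}$: its non-redundancy is $\omega(n^2)$ and $O(n^{17/6}\log^2 n)$. The same bounds hold for the arity-$4$ predicate obtained by identifying two of its variables.

The main contribution is the lower bound, which comes from a topological criterion. For a relation containing a Hamming ball of radius $t-1$, one suitably labelled polytope yields non-redundant instances of size $\omega(n^t)$. As a second application, we show that a proper relation containing such a ball has non-redundancy $\omega(n^t)$ whenever no nonzero multilinear polynomial of degree at most $t$ over any prime field vanishes on it. The factor gained over $n^t$ grows very slowly. The exact exponent for $\{0,2,3\}$ remains open, as does the case of the weight set $\{1,2,4\}$.
\end{abstract}

\section{Introduction}

A Boolean constraint satisfaction problem (CSP) is given by a relation $R\subseteq\Bool^r$. An instance applies $R$ to several $r$-tuples of variables, and an assignment satisfies a constraint if it sends the corresponding tuple into $R$.

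\paragraph{Non-redundancy.}
An instance is \emph{non-redundant} if each constraint has a \emph{witness}, that is, an assignment violating that constraint and no other. Bessiere, Carbonnel, and Katsirelos \cite{BCK20} introduced the maximum size $\NRD_n(R)$ of such an instance on $n$ variables. Up to polylogarithmic factors, this parameter controls the size of CSP sparsifiers \cite{BG25} and the space needed to decide satisfiability in a stream \cite{SV26b}.

Two standard tools are used to estimate it. If $R$ defines the $t$-ary OR, then $\NRD_n(R)=\Omega(n^t)$ \cite{Car22}. If every tuple outside $R$ is \emph{captured} by a polynomial of degree at most $t$ over $\mathbb Q$ or some $\Z/q\Z$, meaning that the polynomial vanishes on $R$ and not on that tuple, then $\NRD_n(R)=O(n^t)$ \cite{CJP20}. These tools do not suffice in general. Every rational exponent at least $1$ occurs over larger domains \cite{BGJ25}, and non-integral exponents occur for non-symmetric Boolean predicates of larger arity \cite{BCG26}.

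\paragraph{Symmetric Boolean CSPs.}
A relation is \emph{symmetric} if it consists of the tuples whose Hamming weight lies in a given set. Sharma and Velusamy \cite{SV26} characterized degree-$t$ capturing by a condition called $t$-balancedness. They showed that the two tools agree on every symmetric predicate of arity at most $5$, except for the arity-$5$ predicates $R_{023}$ and $R_{124}$ with weight sets $\{0,2,3\}$ and $\{1,2,4\}$, up to bit-flip. Both lie between $\Omega(n^2)$ and $O(n^3)$. Brakensiek, Guruswami, and Putterman \cite{BGP26} classified all Boolean predicates of arity $4$ but one, and their work also leads to $R_{023}$. The natural construction from set systems with restricted intersections stops at $O(n^2)$, by the theorem of Deza, Erd\H{o}s, and Frankl \cite{DEF78}. This leaves the following question.

\begin{center}
\emph{Does either of the two standard bounds give the true growth of $\NRD_n(R_{023})$?}
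\end{center}

\subsection{Our results}

We show that neither does. Define
\[
Q:=\{x\in\Bool^4:|x|\ne2\}\setminus\{1110\}.
\]
Then $x\in Q$ if and only if $(x_1,x_2,x_3,\neg x_4,\neg x_4)\in R_{023}$.

\begin{theorem}\label{thm:main}
For $R\in\{R_{023},Q\}$, we have $\NRD_n(R)=\omega(n^2)$ and $\NRD_n(R)=O(n^{17/6}\log^2n)$.
\end{theorem}

Together with \cite{SV26}, this shows that $5$ is the least arity at which a non-trivial symmetric Boolean predicate has non-redundancy not of the form $\Theta(n^k)$ with $k$ an integer. Each predicate settled in \cite{BGP26} has non-redundancy $\Theta(n^k)$ or $n^{3-o(1)}$, so $Q$ must be, up to symmetry, the one left open there.

The method also gives a partial converse to the polynomial upper bound in every degree.

\begin{theorem}\label{thm:span}
Let $1\le t<r$, and let $R\subsetneq\Bool^r$ contain a Hamming ball of radius $t-1$. Suppose that for every prime $p$, no nonzero multilinear polynomial over $\F_p$ of degree at most $t$ vanishes on $R$. Then $\NRD_n(R)=\omega(n^t)$.
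\end{theorem}

In both theorems, the factor that our construction gains is only an iterated logarithm. We do not prove a lower bound of the form $n^{t+\varepsilon}$, and we do not improve the bounds for $R_{124}$.

\paragraph{Lower bounds via labelled spheres.}
Failure of $t$-balancedness says that a forbidden tuple and some integer combination of accepted tuples have the same $t$-wise marginals. One can read this as a statement in homology: a certain cycle is a boundary. Our criterion asks for the corresponding statement in homotopy, in the form of a sphere labelled by tuples, exactly one of which is forbidden. For $Q$, we write down spheres in which the forbidden tuple appears many times and then cancel all but one appearance.

\paragraph{From spheres to instances.}
Given such a sphere, we build a finite group whose elements are the constraints of a non-redundant instance. Every $t$ variables of a constraint lie in many other constraints, so this is a \emph{shrinking instance} in the sense of \cite{BGJ26}. A random packing of copies of it gives the lower bound. The group is motivated by Otto's highly acyclic groups \cite{Ott12}, and the packing is a variant of the induced packings of Frankl and F\"uredi \cite{FF87}. We prove both steps directly.

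\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:Q} states two criteria and applies them to $Q$. Section~\ref{sec:upper} proves the upper bound. Sections~\ref{sec:lower} and~\ref{sec:top} prove the two criteria and Theorem~\ref{thm:span}. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{CSPs}
We allow literals and repeated variables in constraints, so $\NRD_n(Q)\le\NRD_n(R_{023})$. Forbidding them changes the number of variables by only a constant factor \cite[Section~6]{SV26}.

Throughout, $R\subseteq\Bool^r$ is a relation, $s\notin R$ is a tuple, and $1\le t<r$. Let $C$ be the set of $t$-element subsets of $[r]$. We call its elements \emph{colours}.

\subsection{Labelled complexes}
Our complexes are finite and made of simplices glued along faces. Two faces may have the same vertices unless the complex is called \emph{simplicial}. The link $\lk\sigma$ is the complex whose faces correspond to the faces strictly containing $\sigma$. A \emph{ridge} is a face of codimension one.

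For $J\subseteq C$, a \emph{$J$-complex} is a complex in which each facet has exactly one vertex of each colour in $J$, and no other vertices. It is \emph{labelled} if each facet carries a tuple in $\Bool^r$, subject to one rule:
\begin{center}
two facets sharing a ridge that lacks the colour $T$ have labels that agree on $T$.
\end{center}
The facets of a $J$-complex that is a piecewise linear (PL) sphere can be given signs $\pm1$ so that adjacent facets have opposite signs. The \emph{degree} of a labelled sphere is the sum of the signs of the facets labelled $s$. It is defined up to sign.

A pure complex is \emph{locally CM} (Cohen--Macaulay) if, for every nonempty face, its link is $(e-1)$-connected, where $e$ is the dimension of that link. Here $(-1)$-connected means nonempty, and facets impose no condition. A complex is \emph{shellable} if its facets can be ordered so that each one after the first meets the earlier ones in a nonempty union of ridges.

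We use the following standard facts. A shellable $d$-dimensional complex is locally CM and $(d-1)$-connected. Links and stellar subdivisions of boundaries of simplicial polytopes are again such boundaries. We also use the absolute and relative Hurewicz theorems, and relative simplicial approximation.

\begin{theorem}[Zeeman \cite{Zee64}]\label{thm:zeeman}
Let $g:D\to X$ be a continuous map between finite simplicial complexes that is simplicial on a subcomplex $D_0$. After finitely many stellar subdivisions of $D$ at faces outside $D_0$, there is a simplicial map to $X$ that agrees with $g$ on $D_0$.
\end{theorem}

\section{Non-redundancy of the exceptional predicate}\label{sec:Q}

\subsection{Two criteria}

\begin{definition}[Certificate]
A \emph{$J$-certificate} is a labelled $J$-complex that is the boundary of a simplicial polytope, in which one facet has label $s$ and all other labels lie in $R$.
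\end{definition}

\begin{theorem}[Lower-bound criterion]\label{thm:crit}
If $R$ contains a Hamming ball of radius $t-1$ and has a $C$-certificate, then $\NRD_n(R)=\omega(n^t)$.
\end{theorem}

The second criterion builds certificates by induction on $J$. A \emph{$J$-walk} is a sequence $x^0,T_1,x^1,\dots,T_k,x^k$, where each $T_i\in J$, and $x^{i-1},x^i$ are distinct tuples of $R$ that agree on $T_i$. A \emph{move} replaces a subwalk by another $J$-walk with the same ends, provided that the two together use at most two colours. Either may have length zero. A closed walk is \emph{contractible} if moves reduce it to length zero.

\begin{theorem}[Cancellation criterion]\label{thm:cancel}
Let $J\subseteq C$ with $|J|\ge3$. A $J$-certificate exists if the following hold.
\begin{enumerate}
\item[(a)] There is a $(J\setminus\{T\})$-certificate for every $T\in J$.
\item[(b)] Every closed $J$-walk is contractible.
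\item[(c)] There are labelled $J$-complexes that are PL spheres, have labels in $R\cup\{s\}$, and have degrees with greatest common divisor $1$.
\end{enumerate}
\end{theorem}

\subsection{A certificate for $Q$}
In this subsection $R=Q$, $s=1110$, and $t=2$, so there are six colours.

\paragraph{Spheres from periodic sets.}
Let $\Lambda$ be the set of points of $\Z^3$ with even coordinate sum. A point has \emph{type $4$} if all its coordinates are even, and \emph{type $\alpha\in[3]$} if only coordinate $\alpha$ is even. Each unit cube has one corner of each type. A set $X\subseteq\Lambda$ therefore labels each unit cube by a tuple $x$, where $x_i=1$ if and only if the corner of type $i$ lies in $X$. Two cubes that meet in a square in the plane $\xi_\alpha=c$ share their corners of types $\{\alpha,4\}$ if $c$ is even, and of types $[3]\setminus\{\alpha\}$ if $c$ is odd.

Suppose that $X$ is invariant under $M\Z^3$, where $M\ge4$ is even. The unit cubes modulo $M$ correspond to the facets of the join of three $M$-cycles, which is the boundary of a simplicial $6$-polytope. In the $\alpha$th cycle, give the odd vertices the colour $\{\alpha,4\}$ and the even vertices the colour $[3]\setminus\{\alpha\}$. The result is a labelled $C$-complex. The sign of a cube is $(-1)^{\xi_1+\xi_2+\xi_3}$, where $\xi$ is its least corner.

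\begin{lemma}\label{lem:degrees}
Condition (c) holds for every $J\subseteq C$ with $|J|\ge3$.
\end{lemma}
\begin{proof}
Let $M\in\{100,102\}$ and $\psi(j):=j-2\lfloor j/M\rfloor$. The map $\psi$ preserves parity and has steps $\pm1$. Applied coordinatewise, it sends unit cubes to unit cubes and preserves types. Put $h(\xi):=\sum_\alpha\xi_\alpha$ and $h'(\xi):=\sum_\alpha\psi(\xi_\alpha)$, and let
\[
X:=\bigcup_{k\in\Z}\{\xi\in\Lambda:\ h(\xi)>kM\text{ and }h'(\xi)<k(M-2)+50\}.
\]
This set is invariant under $M\Z^3$.

On the four $\Lambda$-corners of a cube, $h$ takes the values $c,c,c,c\pm2$ for some even $c$. The same is true of $h'$. Since $0\le h'-\frac{M-2}{M}h<6$, the thresholds defining $X$ are far apart, and at most one of them cuts a given cube. Thus no label has weight $2$, and all labels lie in $Q\cup\{s\}$.

The label $s$ arises in two ways. In the first, the least corner has type $4$ and coordinate sum $0$ modulo $M$. There are $(M/2)^2$ such cubes, all of sign $+1$.

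In the second, the greatest corner of the $\psi$-image has type $4$ and coordinate sum $50$ modulo $M-2$. There are $(M/2-1)^2$ such image cubes modulo $M-2$, all of sign $-1$. Now $\psi$ winds the $M$-cycle once around the $(M-2)$-cycle, and it changes the parity of the left end of an interval exactly when it reverses that interval. Hence the signs of the preimages of any cube add up to the sign of that cube.

The degree is therefore $(M/2)^2-(M/2-1)^2=M-1$. This gives the degrees $99$ and $101$ for $J=C$. For $J\subsetneq C$, the links of the faces with colour set $C\setminus J$ are labelled spheres that partition the facets. Their degrees add up to $99$ and $101$ respectively, so they have greatest common divisor $1$.
\end{proof}

Let $J_0:=\{\{1,4\},\{2,4\},\{3,4\}\}$.

\begin{lemma}\label{lem:base}
There is a $J$-certificate for $J=J_0$, and for every nonempty $J$ that does not contain $J_0$.
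\end{lemma}
\begin{proof}
For $J_0$, take the octahedron, with facets indexed by $z\in\Bool^3$, where the colour $\{\alpha,4\}$ flips $z_\alpha$. Set $x_4=0$, and set $x_\alpha=1$ if and only if $z_\beta=0$ for both $\beta\ne\alpha$. The facet $z=0$ has label $s$, and all other labels have weight at most $1$.

For the second statement, by symmetry and by passing to links of faces of the facet labelled $s$, it suffices to treat $J=C\setminus\{\{3,4\}\}$. We use the cubes with $0\le\xi_3\le2$, with a large period in the other two directions. They form the link of a vertex of colour $\{3,4\}$.

View $\Z^2$ as a square grid of mesh $2$. Points with two even coordinates are its vertices, points with one are its edges, and points with none are its squares. Let $Y:=\{(0,0),(2,0),(0,2)\}$, and define $X$ as follows.
\begin{itemize}
\item At level $\xi_3=0$, take $Y$ and the square $(1,1)$.
\item At level $\xi_3=1$, take the edges incident with $Y$.
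\item At level $\xi_3=2$, take all vertices and squares incident with those edges.
\end{itemize}
A label describes a corner of a square. It lists the two edges at that corner, then the square, then the vertex.

In the lower layer, a corner whose vertex lies in $Y$ has label $1101$ or $1111$. The corner of the square $(1,1)$ at the vertex $(2,2)$ has label $s$. Every other label has weight at most $1$.

In the upper layer, a corner with a chosen edge has label $1011$, $0111$, or $1111$. It remains to exclude $0011$. At a corner with that label, $Y$ would contain both the opposite vertex of the square and a neighbour of the corner's vertex outside the square. These two points differ by $4$ in one coordinate, which is impossible.
\end{proof}

\begin{lemma}\label{lem:walks}
Condition (b) holds whenever $J\supsetneq J_0$.
\end{lemma}
\begin{proof}
Write $u_i$ for the $i$th unit vector and $\bar u_i$ for its complement. The relation $Q$ consists of the \emph{low} tuples $\mathbf0,u_1,\dots,u_4$ and the \emph{high} tuples $\mathbf1,\bar u_1,\bar u_2,\bar u_3$.

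For every $i$, some colour of $J$ avoids $i$. Thus there are steps from $\mathbf0$ to each $u_i$, and from $\mathbf1$ to each $\bar u_i$ with $i\ne4$. Two steps with the same ends differ by a move. A step from $u_i$ to $u_j$ can be rerouted through $\mathbf0$ using the same colour, and similarly for high tuples.

The only steps between low and high tuples join $u_i$ to $\bar u_j$ with the colour $\{i,j\}\in J$, where $j\ne4$. For each such step, let $\gamma_{ij}$ be the walk $\mathbf0,u_i,\bar u_j,\mathbf1$. Inserting or deleting a backtrack is a move, so it suffices to show that all the $\gamma_{ij}$ are equivalent. Whenever both walks are defined, $\gamma_{ij}\sim\gamma_{ik}$ and $\gamma_{ij}\sim\gamma_{kj}$ follow from the moves
\[
u_i\xrightarrow{ij}\bar u_j\xrightarrow{ik}\mathbf1\ \sim\ u_i\xrightarrow{ik}\bar u_k\xrightarrow{ij}\mathbf1,
\qquad
\mathbf0\xrightarrow{jk}u_i\xrightarrow{ij}\bar u_j\ \sim\ \mathbf0\xrightarrow{ij}u_k\xrightarrow{jk}\bar u_j.
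\]
Since $J\supseteq J_0$, we get $\gamma_{ij}\sim\gamma_{4j}\sim\gamma_{41}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
A $J$-certificate exists for every nonempty $J$, by induction on $|J|$. Indeed, Lemma~\ref{lem:base} applies unless $J\supsetneq J_0$. In that case Theorem~\ref{thm:cancel} applies, by the induction hypothesis and Lemmas~\ref{lem:degrees} and~\ref{lem:walks}. Since $Q$ contains the ball of radius $1$ about $\mathbf0$, Theorem~\ref{thm:crit} gives $\NRD_n(R_{023})\ge\NRD_n(Q)=\omega(n^2)$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

As in \cite{BG25,BCG26}, we use equations satisfied by all witnesses to lower the dimension in the polynomial method. Here the equations are quadratic, and we exploit them by sampling in the manner of \cite{KT00}. We have not optimized the exponent.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
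It suffices to bound a non-redundant $R_{023}$-instance whose constraints are $5$-sets of variables. Fix a witness for each constraint. For a set $Z$ of variables, let $E_j(Z)$ be its $j$th elementary symmetric polynomial.

For a $5$-set $f$, the polynomial $E_2(f)+E_1(f)$ vanishes modulo $3$ at weights $0,2,3,5$ and not at weights $1,4$. By linear independence, only $O(n^2)$ constraints have weight $1$ or $4$ under their own witnesses. Let $\cF$ consist of the other constraints, which have weight $5$ under their own witnesses. Two members of $\cF$ share at most three variables.

Regard each variable as an $\F_3$-valued function on the witnesses of the members of $\cF$. Then
\begin{equation}\label{eq:quad}
E_2(f)=-E_1(f)\qquad\text{for all }f\in\cF.
\end{equation}
Let $a_f$ and $b_f$ indicate that $f$ has weight $5$ and weight $0$, respectively. The functions $a_f$ are linearly independent. Over $\mathbb Q$ we have $a_f+b_f=(w-2)(w-3)/6$, where $w$ is the weight of $f$. So the functions $a_f+b_f$ have rank $O(n^2)$ over $\mathbb Q$, and hence over $\F_3$. Checking the four weights gives $a_f-b_f=E_3(f)+2E_1(f)-1$ over $\F_3$. Therefore
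\begin{equation}\label{eq:rank}
|\cF'|\le O(n^2)+\dim\operatorname{span}\{E_3(f):f\in\cF'\}\qquad\text{for all }\cF'\subseteq\cF.
\end{equation}

Put $p:=n^{-1/6}$, $k_2:=\lceil10p^{-2}\ln n\rceil$, and $k_3:=\lceil10p^{-3}\ln n\rceil$. Call a triple \emph{heavy} if it lies in at least $k_2$ members of $\cF$. These members are disjoint outside the triple. Let $\cF_0$ consist of the members with no heavy triple. Call a pair \emph{heavy} if it lies in at least $3k_2k_3$ members of $\cF_0$. A greedy choice gives $k_3$ of them that are disjoint outside the pair. Only $O(n^2k_2k_3)=O(n^{17/6}\log^2n)$ members of $\cF_0$ contain a pair that is not heavy. Let $\cF'$ be the rest of $\cF$.

Select each variable independently with probability $p$. By a union bound, for large $n$ there is a set $A$ of size at most $2pn$ such that each heavy pair or triple $Z$ lies in some $f\in\cF$ with $f\setminus Z\subseteq A$. Let $V$ be spanned by the monomials of degree at most $2$ and the cubic monomials meeting $A$. Then $\dim V=O(n^{17/6})$. By \eqref{eq:quad}, $xE_2(Z)\in V$ for every variable $x$ and every heavy $Z$.

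Let $f\in\cF'$. If all pairs in $f$ are heavy, then $E_3(f)\in V$. Otherwise $f=Z\cup\{x,y\}$ for a heavy triple $Z$. For any $z\in Z$, modulo monomials of degree at most $2$,
\[
E_3(f)\equiv zE_2(Z)+yE_2(Z)+xE_2(f).
\]
All three terms lie in $V$. Now \eqref{eq:rank} gives $|\cF'|=O(n^{17/6})$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:crit}. We turn the certificate into an automaton, use the automaton to label a finite group, and pack copies of the resulting instance.

\subsection{From a certificate to an automaton}
The facets of a $C$-certificate are the vertices of the dual simple polytope. Each vertex meets one edge of each colour. Choose a generic linear height function whose minimum is at the vertex $F_0$ labelled $s$. For a vertex $F$ and a colour $T$, let $FT$ be the higher end of the edge of colour $T$ at $F$. In this way words over $C$ act on the vertices.

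For a word $w$, let $\Sub_N(w)$ be the set of words of length at most $N$ obtained from $w$ by deleting and repeating letters. Write $w\sim_Nw'$ if $\Sub_N(w)=\Sub_N(w')$. This equivalence respects concatenation, and $TT\sim_NT$. The next lemma is a form of Simon's theorem on piecewise testable languages \cite{Sim75}. The proof follows Kl\'ima and Pol\'ak \cite{KP13}.

\begin{lemma}\label{lem:simon}
If at most $N$ vertices are higher than $F$ and $w\sim_Nw'$, then $Fw=Fw'$.
\end{lemma}
\begin{proof}
The case $N=0$ is clear. For $N\ge1$ the two words contain the same letters, and we may assume that some of them move $F$. Let $a$ and $b$ be the first such letters in $w$ and $w'$, and let $v$ and $v'$ be the suffixes starting at them.

We have $\Sub_{N-1}(v)=\{u:au\in\Sub_N(w)\}$. So $v$ is $\sim_{N-1}$-equivalent to the suffix of $w'$ starting at its first $a$, which is a suffix of $v'$. Hence $\Sub_{N-1}(v)\subseteq\Sub_{N-1}(v')$, and by symmetry $v\sim_{N-1}v'$. Since $v$ starts with $a$ and $v'$ starts with $b$, it follows that $zv\sim_{N-1}v$ for every word $z$ over $\{a,b\}$.

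There is such a word $z$ with $Faz=Fbz$. Indeed, if $a\ne b$, the edges of these two colours form a polygon through $F$, and a long alternating word leads to its highest vertex. By induction at $Fa$ and at $Fb$,
\[
Fw=(Fa)v=(Fa)zv=(Fb)zv=(Fb)v'=Fw'.\qedhere
\]
\end{proof}

Let $N$ be the number of vertices, and let $\cM$ be the finite monoid of $\sim_N$-classes. By Lemma~\ref{lem:simon}, $\cM$ acts on the vertices. Inclusion of the sets $\Sub_N$ gives a partial order on $\cM$ that respects multiplication.

\subsection{A finite group}

\begin{lemma}\label{lem:group}
For every $q\ge2$, there are a finite group $G$, subgroups $Z_T$ of order $q$ for $T\in C$, and a map $\delta:G\to\cM$ such that
\begin{enumerate}
\item[(i)] $\delta(g)=1$ if and only if $g=1$;
\item[(ii)] $\delta(gz)T=\delta(g)T$ for all $g\in G$, $T\in C$, and $z\in Z_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each $Z_T$ be cyclic of order $q$. For $J\subseteq C$, let $\Gamma_J$ be the free product of the $Z_T$ with $T\in J$, and let $\cA^J:=\F_2[\Gamma_J]\subseteq\cA^C$ be its group algebra.

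\emph{A grading.} The products $(z_1-1)\cdots(z_k-1)$, over all reduced words $z_1\cdots z_k$, form a basis of $\cA^C$, since each is $z_1\cdots z_k$ plus shorter group elements. If $z_i\in Z_{T_i}$, give this product the degree $T_1\cdots T_k\in\cM$. Let $\cA_m$ be the span of the basis elements of degree $m$. The identities $(z-1)(z'-1)=(zz'-1)-(z-1)-(z'-1)$ and $TT=T$ show that $\cA_m\cA_{m'}\subseteq\cA_{mm'}$.

\emph{A graded finite quotient.} By induction on $J$, we construct a normal subgroup $H_J$ of finite index in $\Gamma_J$ such that the kernel $I_J$ of $\cA^J\to\F_2[\Gamma_J/H_J]$ is homogeneous. For $|J|\le1$, take $H_J=1$.

Let $|J|\ge2$, and let $I'$ be the ideal of $\cA^J$ generated by all $I_{J'}$ with $J'\subsetneq J$. It is homogeneous. Let $\infty_J\in\cM$ be the class whose set $\Sub_N$ consists of all words over $J$ of length at most $N$. Then $\cA_{\infty_J}$ is an ideal of $\cA^J$.

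A word over $J$ outside the class $\infty_J$ does not have $N$ disjoint factors that each contain every letter of $J$. Cutting greedily, it is a product of at most $2N$ words that each omit a letter. Thus $\cA^J/(I'+\cA_{\infty_J})$ is spanned by products of at most $2N$ elements from the images of the algebras $\cA^{J'}$ with $J'\subsetneq J$. These images are finite, so the quotient is finite.

Let $H_J$ be the kernel of the map from $\Gamma_J$ to the units of this quotient. It contains every $H_{J'}$ with $J'\subsetneq J$, so $I'\subseteq I_J\subseteq I'+\cA_{\infty_J}$. Hence $I_J=I'+(I_J\cap\cA_{\infty_J})$ is homogeneous, as required.

The same induction shows that only degrees containing two distinct letters occur in $I_J$. So each $Z_T$ embeds in $G:=\Gamma_C/H_C$. We have $\F_2[G]=\bigoplus_m\cB_m$, where $\cB_m$ is the image of $\cA_m$.

\emph{The map $\delta$.} Write $g\in G$ as $\sum_mg_m$ with $g_m\in\cB_m$, and let $S(g):=\{m:g_m\ne0\}$. We claim that $S(g)$ has a greatest element. Consider the algebra homomorphism $\Delta:\F_2[G]\to\F_2[G]\otimes\F_2[G]$ given by $g\mapsto g\otimes g$. It satisfies
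\[
\Delta(z-1)=(z-1)\otimes1+1\otimes(z-1)+(z-1)\otimes(z-1).
\]
Hence $\Delta(\cB_m)\subseteq\bigoplus_{m',m''\le m}\cB_{m'}\otimes\cB_{m''}$. If $m',m''\in S(g)$, then $\Delta(g)$ has the nonzero component $g_{m'}\otimes g_{m''}$. So some $m\in S(g)$ lies above both $m'$ and $m''$. Since $S(g)$ is finite and nonempty, the claim follows. Define $\delta(g):=\max S(g)$.

Property (i) holds because $\cB_1=\F_2\cdot1$. For $z\in Z_T$, the identity $gz=g+g(z-1)$ gives $\delta(gz)\le\delta(g)T$, and hence $\delta(gz)T\le\delta(g)T$. Exchanging $g$ and $gz$ gives (ii).
\end{proof}

An instance is \emph{$r$-partite} if its constraints lie in $U_1\times\dots\times U_r$ for disjoint sets $U_i$ of variables. For $T\in C$, a \emph{$T$-projection} is the restriction of a constraint to the positions in $T$.

\begin{lemma}\label{lem:gadget}
If a $C$-certificate exists, then for every $q\ge2$ there is a non-redundant $r$-partite instance with $m_0\ge1$ constraints and at most $m_0/q$ distinct $T$-projections for each $T\in C$.
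\end{lemma}
\begin{proof}
Take $G$ from Lemma~\ref{lem:group}, and let $\lambda(g)$ be the label of $F_0\delta(g)$. Every nonempty word moves $F_0$ upward. So by (i), $\lambda(1)=s$ and $\lambda(g)\in R$ for $g\ne1$. By (ii), for $z\in Z_T$ the vertices $F_0\delta(g)$ and $F_0\delta(gz)$ lie on one edge of colour $T$. Thus $\lambda(g)$ and $\lambda(gz)$ agree on $T$.

Let $G_i$ be generated by the $Z_T$ with $i\in T$. Then $\lambda(g)_i$ depends only on the coset $gG_i$. Let $U_i$ be a copy of $G/G_i$, and take the constraints $c_g:=(gG_1,\dots,gG_r)$ for $g\in G$. For $h\in G$, assign the value $\lambda(h^{-1}g)_i$ to the variable $gG_i\in U_i$. The constraint $c_g$ receives the tuple $\lambda(h^{-1}g)$, so it is violated exactly when $g=h$. Hence the $|G|$ constraints are distinct and non-redundant. Finally, the $T$-projection of $c_g$ depends only on $gZ_T$.
\end{proof}

\subsection{Packing}

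\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Fix $q$ and the instance from Lemma~\ref{lem:gadget}, with variable set $U=\bigcup_iU_i$. Let $\cN$ be the set of tuples in $\prod_{i\in T}U_i$, over all $T\in C$, that are not projections. For a large integer $B$, put $\Omega:=(\Z/B\Z)^{\cN\cup\{0\}}$ and $n:=|\Omega|$. The new variables are the elements of $[r]\times\Omega$. Call a $t$-tuple of them \emph{admissible} if the sum of their $\Omega$-components is nonzero in every coordinate in $\cN$.

A random \emph{copy} sends $u\in U_i$ to $(i,\varphi(u))$, where $\varphi:U\to\Omega$ is uniform subject to
\[
\sum_{u\in\nu}\varphi(u)_\nu=0\qquad\text{for all }\nu\in\cN.
\]
Members of $\cN$ have inadmissible images. No constraint contains a member of $\cN$, so $\varphi$ takes independent uniform values on the variables of each constraint.

Take $k:=\lfloor qn^t/(4|C|m_0)\rfloor$ independent copies. Delete a constraint from a copy if the copy is not injective, if one of its projections is inadmissible, or if one of its projections is also a projection in another copy. The probability of deletion is at most
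\[
\frac{|U|^2}{B}+\frac{|C||\cN|}{B}+\frac{|C|\,k\,m_0}{qn^t},
\]
which is at most $1/2$ for large $B$. So, for large $B$, some outcome retains at least $km_0/2\ge qn^t/(16|C|)$ constraints. They are distinct.

Let $y$ be the centre of a ball of radius $t-1$ contained in $R$. Given a retained constraint, use its witness on the variables of its copy, and give every other variable $(i,v)$ the value $y_i$. A retained constraint from another copy has at most $t-1$ variables in this copy, since any $t$ of them would form either a shared projection or an inadmissible tuple. Its value is therefore within distance $t-1$ of $y$ and lies in $R$. Thus the retained instance is non-redundant.

As $B\to\infty$, the ratio between consecutive values of $n$ tends to $1$. It follows that $\liminf_n\NRD_n(R)/n^t\ge q/(16|C|r^t)$. Since $q$ is arbitrary, the theorem follows.
\end{proof}

\section{Constructing Certificates}\label{sec:top}

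We first show that a null-homotopy in a locally CM complex gives a certificate. We then derive Theorems~\ref{thm:cancel} and~\ref{thm:span}.

\subsection{Straightening a null-homotopy}
A simplicial map is \emph{nondegenerate} if it is injective on each face. The following lemma is the standard ``bad simplex'' argument; compare \cite[Section~2]{GR18}. We include the proof because we need all subdivisions to be stellar.

\begin{lemma}\label{lem:bad}
Let $D$ be a simplicial PL $d$-ball. Let $X$ be a simplicial complex in which the link of every $j$-face, $j\ge0$, is $(d-j-2)$-connected. Suppose that a nondegenerate map $g:\partial D\to X$ extends continuously to $D$. Then it has a nondegenerate extension after stellar subdivisions at faces outside $\partial D$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being clear. By Theorem~\ref{thm:zeeman}, we may assume that $g$ extends simplicially. Call a nonempty face \emph{bad} if each of its vertices has the same image as another of its vertices. No face of $\partial D$ is bad. It suffices to decrease the number of bad faces.

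Let $\sigma$ be a bad face of maximum dimension $j\ge1$. Its link is a PL $(d-j-1)$-sphere. By maximality, $g$ maps $\lk\sigma$ nondegenerately into $X':=\lk g(\sigma)$. Since $\dim g(\sigma)\le j-1$, the complex $X'$ is $(d-j-1)$-connected, and its links satisfy the hypothesis for $d-j$.

Subdivide $\sigma$ stellarly with a new vertex $v$, so that its star becomes $\partial\sigma*(v*\lk\sigma)$. By induction, $g|_{\lk\sigma}$ extends to a nondegenerate map from a subdivision of the ball $v*\lk\sigma$ to $X'$. The subdivisions used are also stellar subdivisions of $D$ outside $\partial D$. Joining this map with $g|_{\partial\sigma}$ removes the bad face $\sigma$ and creates no new one.
\end{proof}

\begin{lemma}\label{lem:straight}
Let $|J|\ge2$, and let $K\cup F$ be a labelled $J$-complex. Suppose that $K$ is a locally CM $J$-complex with labels in $R$, and that $F$ is one further facet, labelled $s$, with $\partial F\subseteq K$. If $\partial F$ is null-homotopic in $K$, then a $J$-certificate exists.
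\end{lemma}
\begin{proof}
We first make the complex simplicial, using the cross-polytopal subdivision of \cite{IKN17}. Process the original faces $\sigma\not\subseteq F$ of positive dimension in order of decreasing dimension. For each, add one interior vertex of each colour of $\sigma$. Subdivide $\sigma$ into the simplices that take the old or the new vertex in each colour, with at least one new vertex. Extend this by joins to the faces containing $\sigma$. Labels are inherited, and $F$ is unchanged.

Afterwards, a face whose interior lies in the interior of an original face $\sigma\not\subseteq F$ has a vertex in the interior of $\sigma$. So the vertex set of any face determines the smallest original face containing it, and hence determines the face itself. The complex is now simplicial. Each new link is homeomorphic to an iterated suspension of an old one, so $K$ is still locally CM.

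Take the boundary of a $|J|$-dimensional simplex, identify one of its facets with $F$, and let $D$ be the union of the other facets. Apply Lemma~\ref{lem:bad} with $X=K$. Stellar subdivisions preserve being the boundary of a polytope. Pulling back colours and labels gives the certificate.
\end{proof}

\subsection{Proof of the cancellation criterion}

\begin{lemma}\label{lem:kill}
Let $|J|\ge3$, and suppose that every closed $J$-walk is contractible. Every connected locally CM $J$-complex $K$ with labels in $R$ is a subcomplex of a simply connected one.
\end{lemma}
\begin{proof}
We enlarge $K$ by \emph{attachments}. Let $A\subseteq L$ be locally CM $J$-complexes with labels in $R$, where $A$ is connected and $L$ is simply connected. Given a map $A\to K$ that preserves colours and labels, form $K\cup_AL$. This is a labelled $J$-complex. By van Kampen's theorem, its fundamental group is a quotient of that of $K$.

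It is also locally CM. A face of $L$ outside $A$ keeps its link. For a face $\sigma$ of $K$ whose link has dimension $e$, the new link is obtained by attaching $\lk_L\tau$ along $\lk_A\tau$ for each face $\tau$ of $A$ mapping to $\sigma$. All these complexes are $(e-1)$-connected, so the result is too.

A \emph{gallery} is a sequence $f_0,T_1,f_1,\dots,T_k,f_k$, where the facets $f_{i-1}$ and $f_i$ have the same ridge lacking $T_i$. They may be equal. Reading the labels and omitting the steps that do not change the label gives a $J$-walk. The \emph{strip} of the gallery has one simplex for each index $i$, with consecutive simplices glued along the indicated ridges. It is shellable and maps to $K$.

Since links of positive dimension are connected, every loop is homotopic to a closed gallery. The fundamental group is finitely generated, so it suffices to make one closed gallery null-homotopic by attachments.

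\emph{Realizing a move.} Suppose that a move replaces a subwalk $\gamma$ by $\gamma'$ and uses only two colours $T,T'$. Pad the closed walk $\gamma(\gamma')^{-1}$ with constant steps so that its colours alternate cyclically and its length is at least $4$. It then labels the edges of a cycle whose vertices have colours $T$ and $T'$. Join this cycle with a simplex on the other colours, and replace each vertex by many copies. The resulting labelled complex $L$ is a join of a connected graph and $|J|-2\ge1$ nonempty sets of points. So it is locally CM and simply connected.

In the part of the gallery that gives $\gamma$, repeat a facet for each padding step. Its strip embeds in $L$ as follows. Use a fresh copy of a vertex at every step, and advance around the cycle exactly at the steps of the padded walk. Attach $L$ along this strip. Going around the cycle the other way, and then changing copies of vertices, gives a gallery in $L$ with the same ends and with walk $\gamma'$. It is homotopic to the original part.

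\emph{Constant labels.} After finitely many moves, we reach a closed gallery with constant label. Repeat facets so that every colour occurs as a step, and let $A$ be its strip closed into a ring. The link of each nonempty face of $A$ is an ordinary strip, so $A$ is locally CM.

Take an extra simplex with colour set $J$. For each face $\tau$ of $A$, including the empty face, join $\tau$ to the face of this simplex with the complementary colours. These joins are the facets of a complex $L\supseteq A$, as in \cite{BV13}. Ordering them by $\dim\tau$ gives a shelling, since each meets the earlier ones in the ridges omitting a vertex of $\tau$. Give $L$ the constant label and attach it along $A$. The gallery becomes null-homotopic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Take finitely many spheres as in (c), each containing a facet labelled $s$. Call such facets \emph{special}. We first make them pairwise disjoint.

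For $T\in J$, join the certificate from (a) with two points of colour $T$. This gives a sphere with exactly two special facets, which differ only in their vertex of colour $T$. Given a special facet $f$ of one of our spheres, form the connected sum along $f$ and one of these two facets, matching colours. This replaces $f$ by a special facet of the same sign with a new vertex of colour $T$. All other added facets have labels in $R$. Do this for each colour in turn, and for each special facet. The degrees are unchanged, and the special facets are now pairwise disjoint.

Identify all special facets of all the spheres with a single simplex $F$, matching colours. Write the result as $K\cup F$, where $K$ omits the interior of $F$. The complex $K$ is connected and has labels in $R$. In $K$, the link of a face not contained in $F$ is a sphere. The link of a face of $\partial F$ is a union of balls glued along their common boundary, and so is homotopy equivalent to a wedge of spheres of its own dimension. Thus $K$ is locally CM. By Lemma~\ref{lem:kill}, we may enlarge $K$ to be simply connected.

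Put $d:=|J|-1\ge2$. By the relative Hurewicz theorem, $\pi_d(K\cup F,K)\cong\Z$, generated by $F$. Each of our spheres maps to $K\cup F$, and its class in this group is its degree, up to sign. By exactness of
\[
\pi_d(K\cup F)\to\pi_d(K\cup F,K)\to\pi_{d-1}(K),
\]
each degree annihilates the class of $\partial F$. The degrees have greatest common divisor $1$, so $\partial F$ is null-homotopic in $K$. Lemma~\ref{lem:straight} completes the proof.
\end{proof}

\subsection{Relations with no vanishing polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
After negating coordinates, we may assume that $R$ contains all tuples of weight at most $t-1$. For $J\subseteq C$, put $I(J):=\bigcap_{T\in J}T$, with $I(\emptyset):=[r]$. Note that $I(C)=\emptyset$.

Define a labelled $C$-complex $\Sigma$ whose faces with colour set $C\setminus J$ are the pairs $(J,a)$ with $a\in\Bool^{I(J)}$. Incidence is given by restriction. Its facets are the tuples $x\in\Bool^r$, each labelled by itself. The link of $(J,a)$ has as facets the tuples extending $a$. We include $J=C$, for which this link is $\Sigma$.

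Ordering the facets of a link by weight gives a shelling. Indeed, a face $(J',x|_{I(J')})$ of $x$ lies in an earlier facet if and only if $x$ has a $1$ outside $I(J')$. This happens if and only if $x$ has a $1$ outside some $T\in J'$, that is, if and only if the face lies in a ridge shared with an earlier facet.

By hypothesis, the vectors $(\prod_{i\in S}y_i)_{|S|\le t}$ with $y\in R$ span the whole space modulo every prime. So they span the whole integer lattice. Hence, for each $x\in\Bool^r$, there are integers $c_y$ such that
\begin{equation}\label{eq:marg}
\sum_{y\in R:\ y|_T=b}c_y=\mathbf1[x|_T=b]\qquad\text{for all }T\in C\text{ and }b\in\Bool^T.
\end{equation}
Let $K\subseteq\Sigma$ be generated by the facets in $R$. By \eqref{eq:marg}, it contains every ridge of $\Sigma$.

Let $L$ be the link of $(J,a)$ in $K$, where $j:=|J|\ge1$. We claim that $L$ is $(j-2)$-connected. For $j=1$, this says that it is nonempty, which we have just seen. For $j\ge2$, it contains the $(j-2)$-skeleton of the shellable link in $\Sigma$, so it is $(j-3)$-connected. Restricting \eqref{eq:marg} to the tuples $y$ extending $a$ expresses the boundary of each missing facet as an integer combination of boundaries of facets of $L$. So $\widetilde H_{j-2}(L;\Z)=0$. This proves the claim for $j=2$, and for $j\ge4$ by the Hurewicz theorem.

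Let $j=3$. The facets of weight at most $t-1$ form an initial segment of the shelling, and hence a simply connected subcomplex of $L$. It contains all vertices, and all edges except possibly the three edges $(\{T\},\mathbf1)$ with $T\in J$. Orient the edges cyclically by colour. Then $\pi_1(L)$ has a presentation with at most three generators, in which each relator is a product of distinct generators. Its abelianization is trivial. If there are three generators, there are three linearly independent relators. Two of them have length at most two, and they eliminate two generators. If there are two generators, any nonempty relator eliminates one. In every case the group is cyclic, and therefore trivial. This proves the claim.

Thus $K$ is locally CM and $(|C|-2)$-connected. Apply Lemma~\ref{lem:straight} to any facet $s\notin R$, and then apply Theorem~\ref{thm:crit}.
\end{proof}

\begin{example}
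The symmetric predicate of arity $9$ with weight set $\{0,1,3,8\}$ has non-redundancy $\omega(n^2)$. Indeed, a multilinear polynomial of degree at most $2$ vanishing on it has the form $\sum c_{ij}x_ix_j$, with coefficients summing to zero on every triangle. In odd characteristic this forces all $c_{ij}$ to equal one value $c$, with $3c=28c=0$, so $c=0$. In characteristic $2$ the coefficients form a cut, and every nonempty cut has an odd number of edges on some eight of the nine vertices.
\end{example}

\section{Conclusion}\label{sec:conc}

We showed that $\NRD_n(R_{023})$ is neither quadratic nor cubic. In particular, the generalized witness-set problem of \cite{SV26} for the weights $\{0,2,3\}$ has asymptotically larger solutions than the pairwise-intersection problem.

The exponent remains open. The groups in Lemma~\ref{lem:group} have size at most a tower of bounded height in $q$, and the packing adds one more exponential. Versions of both steps with size polynomial in $q$ would give $\NRD_n(R_{023})\ge n^{2+\varepsilon}$.

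The predicate $R_{124}$ also remains open. Our packing needs an accepted tuple that stays accepted when any one variable changes. For $R_{023}$ this is obtained by identifying two variables, and we do not know a substitute for $R_{124}$.

\end{document}
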